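# Limits of unit-wise stability in multi-unit extremum seeking: a sharp condition-number threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled-data extremum seeking is considered for $M$ non-identical units, each with $m$ inputs, which are to be driven to the minimiser of the average of their steady-state maps. The stability estimate of Khong, Nešić, Tan and Manzie bounds the error of each unit in terms of its own initial error, plus a residual which may depend on the mismatch $\gamma$ between the maps. For $\sigma$-strongly convex maps with $L$-Lipschitz gradients and small $\gamma$, the least residual that a deterministic controller can guarantee is determined up to absolute constants. It is zero if $\kappa=L/\sigma$ is at most a critical value $\kappa^*$, and is of order $\frac{\kappa-\kappa^*}{\kappa-1}\sqrt{\gamma/\sigma}$ otherwise. The obstruction is a deadlock among units started at different inputs. The critical value is characterised by a geometric extremal problem. It is infinite for two units or one input, lies in $(3+2\sqrt2,\,7+4\sqrt3\,]$ in all other cases, and is found in closed form for $M\le m+1$. For $M\le m$, a second sharp threshold marks the onset of unavoidable overshoot.

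*Key words:* Extremum seeking, sampled-data control, multi-unit systems, fundamental limitations, practical stability

## 1 Introduction

Arrays of reactors or fuel cells consist of units which are similar but never identical. When no model is available, their operating point can be tuned by extremum seeking. Srinivasan (2007) used offsets between the inputs of several units to estimate gradients, and Woodward et al. (2009) studied how to compensate for differences between the units.

Building on the sampled-data approach of Teel and Popović (2001), Khong et al. (2013) proposed two general frameworks for this problem. The target is the minimiser $u^*$ of the average steady-state map, from which each individual map differs by at most $\gamma$. The first framework delivers convergence. The second delivers, in their Theorem 37, the estimate

$$\|u_k^i-u^*\|\le\beta(\|u_0^i-u^*\|,k)+\mu,\qquad i=1,\dots,M,\quad k\ge0, \tag{1}$$

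where $u^i_k$ is the $k$th input to unit $i$ and $\beta$ is of class $\mathcal{KL}$. Only the initial error of unit $i$ appears on the right. A unit which is already well tuned is therefore not pulled away while the others converge. This property is called *unit-wise stability* below. Khong et al. obtain it for every $\mu>\delta$, where $\delta$ comes from a hypothesis on the optimisation algorithm and may grow with $\gamma$. How small $\delta$ can be is not determined there.

In distributed optimisation, differences between the local objectives do not prevent exact convergence (Shi et al., 2015), and arbitrary accuracy is also possible with extremum seeking (Mimmo et al., 2021). These guarantees, like the worst-case analyses of Colla and Hendrickx (2024), involve the initial errors of the whole network, and so do not yield (1). Closer in technique is the work on where the minimiser of a sum can lie, given the minimisers of the summands (Hendrickx and Rabbat, 2020; Kuwaranancharoen and Sundaram, 2023). In particular, Zamani et al. (2024) characterise this set by interpolation. That work concerns a fixed collection of data and does not address what a controller can learn by moving the units.

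This paper determines how far the residual in (1) can be reduced by deterministic controllers when the maps are smooth and strongly convex with known bounds. Up to a critical condition number, every $\mu>0$ is attainable whatever the mismatch. Beyond it, no controller can attain a residual below a positive floor, even with unlimited memory and exact measurements. For small mismatch the floor is found up to constants that are independent of all parameters, including $M$ and $m$.

The mechanism is as follows. Under (1), a unit may leave the vicinity of its initial input only when the data exclude that input as the optimum. Excluding it may require the other units to move, and they are subject to the same rule. A geometric constant decides whether this circle can be broken.

The setting is described in the next section and the main result is stated in Section 3. Section 4 proves the lower bound and Section 5 constructs controllers which match it. Overshoot is treated in Section 6. Section 7 relates the results to Khong et al. (2013), and Section 8 gives numerical values.

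## 2 Dynamical systems and controllers

The Euclidean norm is denoted $\|\cdot\|$ and the closed unit ball of $\mathbb R^m$ is $\bar{\mathcal B}$. A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ belongs to $\mathcal{KL}$ if $\beta(\cdot,k)$ is strictly increasing with $\beta(0,k)=0$, and $\beta(a,\cdot)$ is non-increasing with limit zero.

Fix integers $M\ge2$, $m\ge1$ and real numbers $0<\sigma<L$, $\gamma>0$, $\Delta>0$. Put

$$\kappa:=\frac L\sigma,\qquad \theta:=\frac{\kappa-1}{\kappa+1},\qquad \ell:=\frac{L+\sigma}2,\qquad d:=\sqrt{\frac{2\gamma}\sigma},\qquad \Omega:=3\Delta\bar{\mathcal B}.$$

Let $\mathcal F$ be the set of $\sigma$-strongly convex functions on $\mathbb R^m$ with $L$-Lipschitz gradient.

### 2.1 Arrays of units

**Definition 1** *An array consists of $M$ dynamical systems, each with a prescribed set of initial states. Given a sampling period $T$, unit $i$ receives the constant input $u_k^i\in\Omega$ on $[kT,(k+1)T)$. Its scalar output at time $kT$ is denoted $y_k^i$.*

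An array is *admissible* if it satisfies the following assumption.

**Assumption 2** *There exist $Q_1,\dots,Q_M\in\mathcal F$, with average $Q_a$, such that:*

*(i) The minimiser $u^*$ of $Q_a$ satisfies $\|u^*\|\le\Delta$.*

*(ii) $|Q_i(u)-Q_a(u)|\le\gamma$ for all $i$ and $u\in\Omega$.*

*(iii) For every $\nu>0$ and all sufficiently large $T$, the bound $|y_k^i-Q_i(u_{k-1}^i)|\le\nu$ holds for all $i$, all $k\ge1$, all input sequences and all prescribed initial states.*

**Remark 3** Item (ii) is Assumption 30 of Khong et al. (2013). Item (iii) is the settling property of their Lemma 10, required here for all large $T$. The lower bounds below use only the units

$$\dot\xi^i=-\xi^i+Q_i(u^i),\qquad y^i=\xi^i,\qquad \xi^i(0)=0. \tag{2}$$

These satisfy (iii), since their sampling error is at most $2e^{-T}\max_\Omega|Q_i|$.

### 2.2 Unit-wise stability

A *controller* is any deterministic rule which selects $u_k^1,\dots,u_k^M$, for $k\ge1$, from the initial inputs and the outputs of all units up to time $kT$. It may depend on $M,m,\sigma,L,\gamma,\Delta$ and on the desired accuracy.

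**Definition 4** *A controller is unit-wise stable with accuracy $\mu$ if, for every admissible array and every sufficiently large $T$, there is a $\beta\in\mathcal{KL}$ such that (1) holds whenever $\max_i\|u_0^i-u^*\|\le\Delta$. The infimum of the accuracies of all such controllers is denoted $\delta^*$.*

The function $\beta$ may depend on the array, on $T$ and on $\mu$. Since $\min\{a,b\}\le\sqrt{ab}$, the estimate (1) follows from any bound of the form

$$\|u_k^i-u^*\|\le C\min\{\|u_0^i-u^*\|,\ \Delta\rho^k\}+\mu,\qquad 0<\rho<1. \tag{3}$$

## 3 The critical condition number

### 3.1 A geometric constant

Given points $x_1,\dots,x_M\in\mathbb R^m$, write

$$U(v):=\frac1M\sum_{i=1}^M\|v-x_i\|.$$

The function $U$ is 1-Lipschitz.

**Definition 5** *The constant $\Lambda=\Lambda(M,m)$ is the least $\lambda\ge0$ with the following property: for all $x_1,\dots,x_M,z\in\mathbb R^m$, some $j$ satisfies $U(x_j)\le\lambda\|x_j-z\|$.*

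The numbers with this property form a closed half-line, which is nonempty by the next proposition. For every $\lambda<\Lambda$, translating $z$ to the origin yields points with

$$U(x_j)>\lambda\|x_j\|,\qquad j=1,\dots,M. \tag{4}$$

**Proposition 6** *The following hold.*

*(i) $\Lambda\le\sqrt{2(M-1)/M}$, with equality if $M\le m+1$.*

*(ii) If $M\ge3$ and $m\ge2$, then $\Lambda\ge\frac2M\cot\frac\pi{2M}\ge2/\sqrt3$.*

*(iii) If $m=1$, then $\Lambda\le1$.*

**PROOF.** (i) The sum defining $U(x_j)$ has at most $M-1$ nonzero terms. By the Cauchy–Schwarz inequality,

$$\sum_jU(x_j)^2\le\frac{M-1}{M^2}\sum_{i,j}\|x_i-x_j\|^2\le\frac{2(M-1)}M\sum_j\|x_j-z\|^2.$$

This proves the bound. For a regular simplex with centre $z$ and circumradius one, every $U(x_j)$ equals $\sqrt{2(M-1)/M}$.

(ii) For a regular $M$-gon of circumradius one, every $U(x_j)$ equals $\frac2M\cot\frac\pi{2M}$. This expression increases with $M$.

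(iii) If $x_a$ and $x_b$ are the extreme points, then $U(x_a)+U(x_b)=|x_a-x_b|\le|x_a-z|+|x_b-z|$. □

Define the *critical condition number*

$$\kappa^*:=\frac{\Lambda+1}{\Lambda-1}\quad\text{if }\Lambda>1,\qquad \kappa^*:=\infty\quad\text{otherwise}.$$

Thus $\kappa<\kappa^*$ if and only if $\theta\Lambda<1$. By Proposition 6, $\kappa^*$ is finite exactly when $M\ge3$ and $m\ge2$, and then

$$3+2\sqrt2<\kappa^*\le7+4\sqrt3.$$

If $M\le m+1$, then $\kappa^*=\kappa_M$, where

$$\kappa_M:=\frac{\sqrt{2M-2}+\sqrt M}{\sqrt{2M-2}-\sqrt M}\quad(M\ge3),\qquad\kappa_2:=\infty. \tag{5}$$

**Remark 7** The *star Steiner ratio* of Fekete and Meijer (2000) is the supremum, over finite sets, of the least total distance from a member of the set divided by the least total distance from an arbitrary point. It is an upper bound for $\Lambda$. Indeed, perturb the points in (4) so that none is zero, and put $\tilde x_i:=x_i/\|x_i\|^2$. Then (4) reads

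$$\sum_i\|x_i\|\,\|\tilde x_j-\tilde x_i\|>\lambda\sum_i\|x_i\|\,\|\tilde x_i\|,\qquad j=1,\dots,M.$$

Replacing each $\tilde x_i$ by a tight cluster, of cardinality nearly proportional to $\|x_i\|$, gives a set with ratio above $\lambda$. For example, the planar bound $1.3631$ of Dumitrescu et al. (2008) shows that $\kappa^*>6.5$ when $m=2$.

### 3.2 Main result

The best accuracy compatible with (1) is described by the next theorem.

**Theorem 8** *(i) If $\kappa\le\kappa^*$, then $\delta^*=0$ for every $\gamma$. If $\kappa<\kappa^*$, then for every $\mu>0$ some controller achieves (3), with $C$ and $\rho$ depending only on $\kappa$, $M$ and $m$.*

*(ii) If $\kappa>\kappa^*$ and $d\le\Delta/4$, then*

$$10^{-4}\,s^*d\ \le\ \delta^*\ \le\ 30\,s^*d,\qquad\text{where}\quad s^*:=\frac{\kappa-\kappa^*}{\kappa-1}.$$

No attempt is made to optimise the two constants. The following identity, valid for $\kappa\ge\kappa^*$, is used in both halves of the proof:

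$$\frac1\theta-1=\frac2{\kappa-1}=(\Lambda-1)(1-s^*). \tag{6}$$

## 4 Deadlock

The lower bound in Theorem 8(ii) is proved in this section. It rests on $M$ arrays which look alike near the initial inputs, although a different unit starts at the optimum in each.

### 4.1 Indistinguishable arrays

The following extension theorem is due to Wells (1973) and Le Gruyer (2009); see also Azagra et al. (2018).

**Proposition 9** *Let $E\subset\mathbb R^m$ be closed. Suppose $f:E\to\mathbb R$ and $g:E\to\mathbb R^m$ satisfy, for all $a,v\in E$,*

$$\Big|f(v)-f(a)-\tfrac12\langle g(a)+g(v),v-a\rangle\Big|\le\frac\theta4\|v-a\|^2-\frac1{4\theta}\|g(v)-g(a)\|^2. \tag{7}$$

*Then there is a function $\phi$ on $\mathbb R^m$ with $\theta$-Lipschitz gradient such that $\phi=f$ and $\nabla\phi=g$ on $E$.*

The next lemma places the minimiser of a sum by interpolation, in the manner of Zamani et al. (2024). Here the maps must also be fixed on whole balls, so that local probing reveals nothing, and their mismatch must be bounded.

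**Lemma 10** *Let $x_1,\dots,x_M,v\in\mathbb R^m$ and $r>0$ satisfy*

$$\|v\|\le\theta\,(U(v)-2r). \tag{8}$$

*Then there exist $Q_1,\dots,Q_M\in\mathcal F$ such that:*

*(i) $Q_i(u)=\frac\ell2\|u\|^2$ for $u\in x_i+r\bar{\mathcal B}$;*

*(ii) $v$ minimises $Q_a$;*

*(iii) $|Q_i-Q_a|\le2(L-\sigma)\max_j\|v-x_j\|^2$ on $\mathbb R^m$.*

**PROOF.** Put $D_i:=\|v-x_i\|$. By (8), there are non-negative multiples $g_i$ of $v$ such that

$$\frac1M\sum_ig_i=v,\qquad b_i:=\frac{\|g_i\|}\theta\le\max\{D_i-2r,0\}.$$

If $g_i=0$, set $\phi_i:=0$. Otherwise $D_i>2r$, so $v$ does not belong to

$$E_i:=\{a:\ \|a-x_i\|\le r\ \text{ or }\ \|a-x_i\|\ge4D_i\}.$$

Prescribe zero value and zero gradient on $E_i$. At $v$, prescribe the value $\frac12\langle g_i,v-x_i\rangle$ and the gradient $g_i$.

Condition (7) needs checking only between $v$ and a point $a\in E_i$. With $t:=\|a-x_i\|$, its left side is $\frac12|\langle g_i,a-x_i\rangle|\le\theta b_it/2$. It therefore suffices that

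$$b_i^2+2b_it\le(D_i-t)^2.$$

For $t\le r$ this follows from $b_i+t\le D_i-t$. For $t\ge4D_i$ it follows from $b_i\le D_i$ and $(D_i-t)^2\ge D_i^2+2D_it$.

Let $\phi_i$ be the extension given by Proposition 9. Every point lies within $2D_i$ of $E_i$, where $\phi_i$ and its gradient vanish. Hence $|\phi_i|\le2\theta D_i^2$. Define

$$Q_i(u):=\ell\big(\tfrac12\|u\|^2-\phi_i(u)\big).$$

Since $\ell(1-\theta)=\sigma$ and $\ell(1+\theta)=L$, each $Q_i$ belongs to $\mathcal F$. Item (i) holds by construction. Item (ii) holds because $\nabla Q_a(v)=\ell(v-\frac1M\sum_ig_i)=0$. Item (iii) follows from the bound on $\phi_i$ and $4\ell\theta=2(L-\sigma)$. □

### 4.2 The lower bound

**PROOF of the lower bound in Theorem 8(ii).** Put $s:=s^*/2$. Decreasing $L$ shrinks the class of admissible arrays and leaves $d$ unchanged. By (6), $L$ may therefore be decreased until

$$\frac1\theta-1=\frac2{\kappa-1}=(\Lambda-1)(1-s). \tag{9}$$

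In the rest of this proof, $L,\kappa,\theta,\ell$ refer to the decreased value, while $s^*$ keeps its original value. It is still true that $\kappa>\kappa^*$.

Take $\lambda\in(1/\theta,\Lambda)$ and points satisfying (4). They are not all equal, so they can be scaled to have diameter

$$D:=\sqrt{\frac\gamma{2(L-\sigma)}}=\frac d{2\sqrt{\kappa-1}}\le\Delta.$$

Note that $\|x_j\|<U(x_j)\le D\le\Delta$. From (4) and $|U(x_j)-U(0)|\le\|x_j\|$,

$$(\lambda-1)\|x_j\|\le U(0)\le(1+1/\lambda)\,U(x_j)\qquad\text{for every }j.$$

The first inequality gives $D\le2U(0)/(\lambda-1)$. The second then gives $U(x_j)\ge\frac{\lambda(\lambda-1)}{2(\lambda+1)}D$. Set

$$r:=\frac{(\lambda-1)(\lambda-1/\theta)}{4(\lambda+1)}\,D.$$

It follows that $2r\le(1-\frac1{\theta\lambda})U(x_j)<D$, and hence

$$\theta\,(U(x_j)-2r)\ge U(x_j)/\lambda\ge\|x_j\|.$$

Lemma 10 thus applies with $v=x_j$, for each $j$. Together with (2), it yields admissible arrays $\mathcal P_1,\dots,\mathcal P_M$, where $\mathcal P_j$ has optimum $x_j$. The map of unit $i$ on $x_i+r\bar{\mathcal B}$ is the same in all of them.

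Suppose a controller is unit-wise stable with accuracy $\mu\le r$. Choose $T$ large enough for all $M$ arrays, and run the controller on each from $u_0^i=x_i$. It is claimed that the inputs are the same in all the runs, and that

$$u_k^i\in x_i+r\bar{\mathcal B}\qquad\text{for all }i\text{ and }k. \tag{10}$$

This is true for $k=0$. If it is true up to $k-1$, the outputs of (2) agree in all runs up to time $kT$, so the inputs at step $k$ agree as well. In the run on $\mathcal P_i$, unit $i$ starts at the optimum. There (1) gives $\|u_k^i-x_i\|\le\mu\le r$, which completes the induction.

Choose $i,j$ with $\|x_i-x_j\|=D$. In the run on $\mathcal P_j$, the error of unit $i$ is always at least $D-r>\mu$ by (10). This contradicts (1) for large $k$. Therefore $\delta^*\ge r$.

Let $\lambda\to\Lambda$. By (9), $\Lambda-1/\theta=s(\Lambda-1)$. Since $1-s\ge\frac12$,

$$\delta^*\ge\frac{s(\Lambda-1)^2}{4(\Lambda+1)}\cdot\frac d2\sqrt{\frac{(\Lambda-1)(1-s)}2}\ \ge\ \frac{(\Lambda-1)^{5/2}}{32(\Lambda+1)}\,s^*d.$$

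The last coefficient increases with $\Lambda$ and exceeds $10^{-4}$ at $\Lambda=2/\sqrt3$. □

**Remark 11** The plant transients play no part in this argument. It applies unchanged if the controller receives the exact values $Q_i(u^i_k)$ and the exact gradients $\nabla Q_i(u^i_k)$.

## 5 Unit-wise stable controllers

The remaining assertions of Theorem 8 are proved in this section. The controller moves one set-point at a time, choosing the one which the data exclude most clearly as the optimum.

### 5.1 Probing

Define $G_i(u):=u-\nabla Q_i(u)/\ell$. It is standard that $G_i$ is $\theta$-Lipschitz (Nesterov, 2004, Section 2.1). Moreover,

$$u^*=\frac1M\sum_iG_i(u^*). \tag{11}$$

Forward differences with step $h$ estimate $G_i(p_i)$ in $m+1$ sampling periods, simultaneously for all units. Under Assumption 2(iii), the error is at most $\sqrt m\,(Lh/2+2\nu/h)/\ell$. Given $\eta>0$, choose first $h\le\eta$ and then $\nu$ so that this error is at most $\eta$.

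This operation is called a *probe* at $(p_1,\dots,p_M)$. It applies inputs within $\eta$ of the $p_i$ and, for all large $T$, returns vectors $\hat G_i$ with

$$\|\hat G_i-G_i(p_i)\|\le\eta.$$

Probing begins at $k=1$. For small $\eta$ and large $T$, all inputs used below are shown to lie within $2\Delta$ of $u^*$, and hence in $\Omega$. If an instruction cannot be carried out for other data, the controller holds its inputs.

### 5.2 The release algorithm

Fix a parameter $s\in[0,1)$. For set-points $x=(x_1,\dots,x_M)$, let $Z(x)$ be the fixed point of the $\theta s$-contraction

$$z\mapsto\frac1M\sum_iG_i\big((1-s)x_i+sz\big).$$

Subtracting two fixed-point equations gives

$$\|Z(x)-Z(x')\|\le\frac\vartheta M\sum_i\|x_i-x_i'\|,\qquad\vartheta:=\frac{\theta(1-s)}{1-\theta s}\le\theta. \tag{12}$$

By (11), $Z(u^*,\dots,u^*)=u^*$. Consequently,

$$\|Z(x)-u^*\|\le\vartheta\,U(u^*). \tag{13}$$

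The parameter is required to satisfy $\vartheta\Lambda<1$, which is equivalent to $(\Lambda-1)(1-s)<1/\theta-1$. This holds with $s=0$ if $\kappa<\kappa^*$. By (6), it holds with any $s\in(s^*,1)$ if $\kappa\ge\kappa^*$.

Suppose the initial set-points are known to lie within $R\le\Delta$ of $u^*$. Take $\eta\le(1-\theta)R$ and an integer $n\ge1$ with $2R(\theta s)^n\le\eta$. When $s=0$, take $n=1$.

**Algorithm 1** *Repeat the following steps.*

*(i) Put $z_0:=x_1$. For $l=0,\dots,n-1$, probe at $p_i=(1-s)x_i+sz_l$ and put $z_{l+1}:=\frac1M\sum_i\hat G_i$. Let $\hat z:=z_n$.*

*(ii) Let $j$ be the least index which maximises $\|x_j-\hat z\|-\vartheta U(x_j)$.*

*(iii) Replace $x_j$ by $\hat z$, leaving the other set-points unchanged.*

Updating one block of a contraction at a time is classical (Bertsekas and Tsitsiklis, 1989). It is the selection rule (ii) that produces unit-wise stability.

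### 5.3 Convergence proof

For given set-points, write

$$z:=Z(x),\qquad V:=U(z),\qquad c_j:=\|x_j-z\|-\vartheta U(x_j),\qquad\epsilon:=\frac{1-\vartheta\Lambda}{1+\Lambda}>0.$$

The next lemma shows that $c_j$ certifies a distance from the optimum, and that some unit always holds a substantial certificate.

**Lemma 12** *The following hold.*

*(i) $\|z-u^*\|\le V/(1-\vartheta)$.*

*(ii) $c_j\le2\|x_j-u^*\|$ for every $j$.*

*(iii) $\max_jc_j\ge\epsilon V$.*

**PROOF.** By (13), $\|z-u^*\|\le\vartheta(V+\|z-u^*\|)$, which gives (i). The function $v\mapsto\|v-z\|-\vartheta U(v)$ is 2-Lipschitz and, by (13), is non-positive at $u^*$. This gives (ii).

For (iii), Definition 5 provides a $j$ with $U(x_j)\le\Lambda\|x_j-z\|$. Then $c_j\ge(1-\vartheta\Lambda)\|x_j-z\|$, while $V\le U(x_j)+\|x_j-z\|\le(1+\Lambda)\|x_j-z\|$. □

**Proposition 13** *Suppose $\vartheta\Lambda<1$. There exist $C$ and $\rho<1$, depending only on $\kappa,M,m,s$, such that every input $u$ applied to unit $i$ during iteration $t=0,1,\dots$ of Algorithm 1 satisfies $\|u-u^*\|\le R+\eta$ and*

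$$\|u-u^*\|\le C\min\{\|x_i(0)-u^*\|,\ R\rho^t\}+sR+C\eta. \tag{14}$$

**PROOF.** If the $x_i$ and $z_l$ lie in $u^*+R\bar{\mathcal B}$, then so do the probe points. By (11), $\|z_{l+1}-u^*\|\le\theta R+\eta\le R$. By induction, all set-points, probe points and $z_l$ remain in this ball. This proves the first assertion, and also

$$\|u-u^*\|\le\|x_i(t)-u^*\|+sR+\eta. \tag{15}$$

By (13), $z$ lies in the same ball. The contraction property gives

$$\|\hat z-z\|\le2R(\theta s)^n+\frac\eta{1-\theta}\le\zeta:=\frac{2\eta}{1-\theta}.$$

By Lemma 12(iii), the selected index $j$ therefore satisfies

$$a:=\|x_j-z\|\ge c_j\ge\epsilon V-2\zeta. \tag{16}$$

Denote updated quantities by a superscript $+$. By (12), $M\|z^+-z\|\le\vartheta(a+\zeta)$. Hence

$$\begin{aligned}MV^+&\le\sum_i\|x_i^+-z\|+M\|z^+-z\|\\&\le MV-a+\zeta+\vartheta(a+\zeta)\\&\le MV-(1-\vartheta)\epsilon V+3\zeta.\end{aligned}$$

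With $\rho:=1-(1-\vartheta)\epsilon/M$, it follows that

$$V(t)\le\rho^{t-t'}V(t')+\frac{3\zeta}{(1-\vartheta)\epsilon}\qquad\text{for }t\ge t'. \tag{17}$$

Now $V(0)\le2R$ and $\|x_i-z\|\le MV$. Lemma 12(i) and (17) thus give

$$\|x_i(t)-u^*\|\le C(R\rho^t+\eta). \tag{18}$$

It remains to bound the error of unit $i$ by its own initial error. Its set-point is unchanged until it is first selected, say in iteration $t'$. At that time, (16) and Lemma 12(ii) give

$$\epsilon V(t')\le2\|x_i(0)-u^*\|+2\zeta.$$

Each later set-point of this unit equals $\hat z(t'')$ for some $t''\ge t'$. By Lemma 12(i), its error is at most $\zeta+V(t'')/(1-\vartheta)$. Applying (17) from $t'$ shows that, for all $t$,

$$\|x_i(t)-u^*\|\le C(\|x_i(0)-u^*\|+\eta). \tag{19}$$

The bounds (15), (18) and (19) imply (14). □

**PROOF of Theorem 8(i).** Run Algorithm 1 from $x_i(0)=u_0^i$ with $R=\Delta$.

If $\kappa<\kappa^*$, take $s=0$ and $C\eta\le\mu$. Each iteration lasts $m+1$ sampling periods, so (14) gives (3) after adjusting $C$ and $\rho$.

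If $\kappa=\kappa^*$, choose first $s\in(0,1)$ with $s\Delta\le\mu/2$, and then $\eta$ with $C\eta\le\mu/2$. Again (3) follows, now with constants which depend on $\mu/\Delta$. □

### 5.4 Above the threshold

The residual $sR$ in (14) can no longer be made arbitrarily small. A preliminary phase reduces $R$ to a multiple of $d$ without disturbing the units that start near $u^*$.

**PROOF of the upper bound in Theorem 8(ii).** Let $u_i^*$ minimise $Q_i$ on $\Omega$. By strong convexity,

$$\sigma\|u_i^*-u^*\|^2\le Q_i(u^*)-Q_i(u_i^*)+Q_a(u_i^*)-Q_a(u^*)\le2\gamma.$$

Thus $\|u_i^*-u^*\|\le d$. In particular, $u_i^*$ is interior to $\Omega$ and is the fixed point of $G_i$.

Consider *individual descent*, in which unit $i$ repeatedly probes at $x_i$ and replaces $x_i$ by $\hat G_i$. Since $G_i$ contracts towards $u_i^*$,

$$\|x_i(t)-u^*\|\le\theta^t\big(\|u_0^i-u^*\|+d\big)+d+\frac\eta{1-\theta}. \tag{20}$$

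For small $\eta$ the inputs stay within $2\Delta$ of $u^*$, because $d\le\Delta/4$. Hence $\delta^*\le2d$. This proves the assertion if $s^*\ge1/15$.

Suppose $s^*<1/15$. Then

$$\kappa-1=\frac{\kappa^*-1}{1-s^*}<\frac{15}{14}(6+4\sqrt3)<14,$$

so $1-\theta>1/8$. Take $\eta\le d/9$ and probe once at the initial inputs. The results satisfy

$$\tfrac18\|u_0^i-u_i^*\|-\eta\le\|u_0^i-\hat G_i\|\le2\|u_0^i-u_i^*\|+\eta.$$

Call unit $i$ *far* if $\|u_0^i-\hat G_i\|\ge3d$. A far unit has $\|u_0^i-u^*\|\ge d/4$. Every other unit has $\|u_0^i-u^*\|\le29d$.

Let the far units perform $N$ steps of individual descent, where $\theta^N(\Delta+d)\le d$, while the others hold their initial inputs. During this phase, (20) shows that the error of a far unit is at most

$$\Delta+3d\le(8\Delta/d)\|u_0^i-u^*\|.$$

At the end of the phase, its set-point is within $3d$ of $u^*$. All set-points are then within $R:=\min\{29d,\Delta\}$ of $u^*$.

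Now run Algorithm 1 with this $R$ and any $s\in(s^*,1)$. The preliminary phase has fixed length and multiplies each unit's error by a bounded factor, apart from a dither of size $\eta$. Proposition 13 therefore gives (3), for suitable constants, with

$$\mu=29sd+C'\eta,$$

where $C'$ does not depend on $\eta$. Letting $\eta\to0$ and then $s\downarrow s^*$ yields $\delta^*\le29s^*d$. □

## 6 Convergence without overshoot

Estimate (1) allows the error of a unit to grow before it decays. A unit-wise stable controller with accuracy $\mu$ is said to have *gain* $\Gamma$ if, under the conditions of Definition 4, it also ensures

$$\|u_k^i-u^*\|\le\Gamma\|u_0^i-u^*\|+\mu\qquad\text{for all }i\text{ and }k.$$

For $M\le m$, the threshold for unit gain is the critical condition number of an array with one more unit.

**Theorem 14** *Let $\kappa_{M+1}$ be given by (5), and let $\gamma>0$ be arbitrary.*

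*(i) If $\kappa<\kappa_{M+1}$, then for every $m$ and every $\mu>0$ there is a unit-wise stable controller with accuracy $\mu$ and gain one.*

*(ii) If $M\le m$ and $\kappa>\kappa_{M+1}$, then there exist $\Gamma>1$ and $\mu>0$ such that no unit-wise stable controller has accuracy $\mu$ and gain $\Gamma$.*

**PROOF.** Put $q_0:=2M\theta^2/(M+1)$. Then $q_0<1$ in case (i) and $q_0>1$ in case (ii).

(i) Each set-point is projected onto a convex set known to contain $u^*$, which is the usual way to obtain Fejér monotonicity (Bauschke and Borwein, 1996). The sets are constructed as follows.

Apply the Cauchy–Schwarz inequality with weight $M+1$ on the $j$th term of $U$ and weight one on the others. For every $j$ and $v$, this gives

$$U(v)^2\le\frac M{M+1}\Big(\|v-x_j\|^2+\frac1M\sum_i\|v-x_i\|^2\Big). \tag{21}$$

Fix $q\in(q_0,1)$ and put $\zeta^2:=q\eta^2/(q-q_0)$. Starting from $x_i=u^i_0$, probe at the set-points, put $\hat z:=\frac1M\sum_i\hat G_i$, and define

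$$F_j(v):=\|v-\hat z\|^2-\frac q2\Big(\|v-x_j\|^2+\frac1M\sum_i\|v-x_i\|^2\Big).$$

Each $F_j$ is convex, with Hessian $2(1-q)I$. By (11),

$$\|u^*-\hat z\|^2\le(\theta U(u^*)+\eta)^2\le\frac q{q_0}\theta^2U(u^*)^2+\zeta^2.$$

Together with (21), this shows that $u^*$ lies in every ball $B_j:=\{v:F_j(v)\le\zeta^2\}$. Replace each $x_j$ by its projection $x_j^+$ onto $B_j$, and repeat. Then

$$\|x_j^+-u^*\|^2\le\|x_j-u^*\|^2-\|x_j^+-x_j\|^2. \tag{22}$$

No set-point error ever increases, so the gain is one if $\eta\le\min\{\mu,\Delta\}$.

To prove convergence, let $E$, $W$ and $S$ be the root mean squares over $j$ of $\|x_j-u^*\|$, $\|x_j-\hat z\|$ and $\|x_j^+-x_j\|$, respectively. Let $\bar x$ be the mean set-point. Then

$$\frac1M\sum_jF_j(x_j)=W^2-\frac q{2M^2}\sum_{i,j}\|x_i-x_j\|^2\ge(1-q)W^2.$$

The gradients $\nabla F_j(x_j)=2(x_j-\hat z)-q(x_j-\bar x)$ have root mean square norm at most $3W$. By convexity,

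$$F_j(x_j)\le\zeta^2+\|\nabla F_j(x_j)\|\,\|x_j^+-x_j\|.$$

Averaging gives $(1-q)W^2\le\zeta^2+3WS$, and so

$$W\le\frac{3S}{1-q}+\frac\zeta{\sqrt{1-q}}.$$

Also $E\le W+\|\hat z-u^*\|\le W+\theta E+\eta$. Thus $E\le C_1(S+\eta)$ for some $C_1\ge1$ independent of $\eta$. By (22),

$$(E^+)^2\le E^2-S^2\le\Big(1-\frac1{2C_1^2}\Big)E^2+\eta^2.$$

Each set-point error is at most $\sqrt M\,E$ and at most its initial value. Hence (3) holds for sufficiently small $\eta$.

(ii) Fix a unit vector $e$ and a scale $\tau>0$. Since $M\le m$, the hyperplane $e^\perp$ contains a regular simplex $x_1,\dots,x_M$ with centre zero and edge length $\tau\sqrt{M(M+2)}$. Put $v_j^\pm:=x_j\pm\tau e$. Direct calculation gives

$$\|v_j^\pm-x_i\|=(M+1)\tau\quad(i\ne j),\qquad U(v_j^\pm)=M\tau,\qquad\|v_j^\pm\|^2=\tfrac12M(M+1)\tau^2.$$

All $2M$ points $v_j^\pm$ therefore satisfy (8) with

$$r:=\tfrac12M\tau\,(1-q_0^{-1/2})>0.$$

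Take $\tau$ so small that $(M+1)\tau\le\Delta$ and $2(L-\sigma)(M+1)^2\tau^2\le\gamma$. Lemma 10 and (2) yield $2M$ admissible arrays with these points as optima. The map of unit $i$ on $x_i+r\bar{\mathcal B}$ is the same in all of them.

Choose $\Gamma>1$ and $\mu>0$ with $\Gamma\tau+\mu\le\sqrt{\tau^2+r^2}$. In particular, $\mu<r$. Suppose a controller has accuracy $\mu$ and gain $\Gamma$. Run it on all these arrays from $u_0^i=x_i$, with a common large $T$.

If the runs agree and satisfy (10) up to step $k-1$, they produce a common input $u_k^j$. The gain bounds for the optima $v_j^+$ and $v_j^-$ imply

$$\|u_k^j-x_j\|^2+\tau^2=\tfrac12\|u_k^j-v_j^+\|^2+\tfrac12\|u_k^j-v_j^-\|^2\le\tau^2+r^2.$$

By induction, (10) holds for all $k$. Then $\|u_k^1-v_2^+\|\ge(M+1)\tau-r>r>\mu$ for all $k$, contradicting (1) for the array with optimum $v_2^+$. □

Theorem 14 makes no assertion at $\kappa=\kappa_{M+1}$. Since $\kappa_{M+1}>3+2\sqrt2$, gain one is available for every number of units and inputs when $\kappa\le3+2\sqrt2$.

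## 7 Relation to the work by Khong, Nešić, Tan and Manzie

### 7.1 The stability framework

Theorem 37 of Khong et al. (2013) is conditional on the existence of an algorithm with residual $\delta$, and Theorem 8 identifies the values of $\delta$ which are possible. If a deterministic algorithm delivers their conclusion on all admissible arrays, for all sufficiently long waiting times, then $\delta\ge\delta^*$. No state-update form or consistency condition is assumed in this bound.

Their Remark 33 anticipates a loss of accuracy as $\gamma$ grows. For the estimate (1) and the class $\mathcal F$, such a loss is unavoidable exactly when $\kappa>\kappa^*$. Their multi-unit simulations have two units and one input, and either restriction rules out the deadlock for this class.

The controllers above are designed for accuracy and stability. Each unit estimates its own gradient, so no speed-up from parallel probing is claimed.

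### 7.2 The attractivity framework

Convergence alone is subject to no such floor. Suppose the controller probes at the set-points and then moves all of them to $\frac1M\sum_i\hat G_i$. By (11),

$$\max_i\|x_i^+-u^*\|\le\theta\max_i\|x_i-u^*\|+\eta.$$

This gives any prescribed accuracy for all $\kappa$ and $\gamma$. It also gives (1) when the units start at a common input, or when $\|u_0^i-u^*\|$ is replaced by the largest initial error.

The floor in Theorem 8 is thus the cost of protecting each unit separately from different initial inputs. Above $\kappa^*$, the conclusions of the two frameworks differ in attainable accuracy even for smooth strongly convex maps.

## 8 Numerical examples

Table 1 lists the two thresholds given by (5).

| Units $M$ | Gain one possible for $\kappa$ below | Positive floor for $\kappa$ above |
|---|---|---|
| 2 | $7+4\sqrt3\approx13.93$ | never |
| 3 | $5+2\sqrt6\approx9.90$ | $13.93$ |
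| 4 | $8.55$ | $9.90$ |
| 8 | $7$ | $7.19$ |
| $M\to\infty$ | $3+2\sqrt2\approx5.83$ | $5.83$ |

Table 1. Thresholds for $m\ge M$, rounded to two decimals.

For a concrete deadlock, take three units with two inputs and let $\sigma=1$, $L=19$, so that $\theta=0.9$. Start the units at the vertices of an equilateral triangle with centre zero and circumradius $a=\sqrt{\gamma/108}$, where $\gamma$ is small.

At each vertex $U=2a/\sqrt3$, so (8) holds with $r=0.021a$. Lemma 10 gives three arrays with mismatch at most $108a^2=\gamma$. In each of them, every unit has the map $5\|u\|^2$ within distance $r$ of its initial input, yet each array has a different vertex as its optimum. The argument of Section 4.2 gives $\delta^*\ge r>0.002\sqrt\gamma$. If $L$ is reduced from $19$ to $13$, Theorem 8 gives $\delta^*=0$ for every $\gamma$.

## 9 Conclusions

For smooth strongly convex steady-state maps and deterministic controllers, unit-wise stable extremum seeking can be made arbitrarily accurate if and only if the condition number is at most $\kappa^*$. Above this value and for small mismatch, the optimal residual is $\frac{\kappa-\kappa^*}{\kappa-1}\sqrt{\gamma/\sigma}$ up to absolute constants. The threshold has been characterised geometrically for all $M$ and $m$, evaluated for $M\le m+1$, and bounded otherwise. For $M\le m$, the smaller value $\kappa_{M+1}$ marks the point beyond which accurate convergence requires overshoot.
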